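# Block-Wise Independent Component Analysis over Finite Fields: Local Minima and Sharp Block Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Independent Component Analysis (ICA) over a finite field can be solved by examining every linear combination of the $d$ observed components. The BloGLICA algorithm of Painsky, Rosset and Feder avoids this cost by repeatedly optimizing random blocks of components. We ask how large the blocks must be for it to separate every mixture of independent sources. Over GF(2), two blocks always suffice, provided that ties are broken at random. Half is also necessary: for sources of comparable bias, blocks of size $d/2-O(\sqrt d\log d)$ have strict spurious local minima, and leaving them with larger blocks takes $2^{d-o(d)}$ entropy evaluations. Over every larger field, even blocks of size $d-1$ fail, for an open set of sources. In addition, we find a sharp threshold for random binary mixtures, and we determine the required block size of every collection of binary sources up to a constant factor.

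## I. Introduction

Independent Component Analysis seeks to undo an unknown mixture of statistically independent sources. Over a finite field GF($q$), the usual criterion is Barlow's [1]: among invertible transformations of the observations, choose one that minimizes the sum of marginal entropies. We consider linear transformations.

Painsky, Rosset and Feder [2] give two algorithms for this task. The first, GLICA, sorts all linear combinations of the observations by entropy and greedily extracts a basis. Its cost is exponential in the dimension $d$. The second, BloGLICA, splits the components into $b$ blocks of nearly equal size, applies GLICA inside each block, shuffles the components, and repeats. An iteration is then exponential only in the block size. The objective never increases, so it converges, but its limit is assessed in [2] only by experiment.

In this work we ask how large a block must be for this local search to recover the sources, whatever the mixing matrix. Our contributions are the following:

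- Over GF(2), blocks of size $\lceil d/2\rceil$ leave no spurious local minima if the source entropies are distinct. With random tie-breaking, two blocks also succeed when entropies coincide.
- If only strict improvements are accepted, the smallest block size that works for all binary sources is exactly $\lfloor(2d+1)/3\rfloor$.
- The fraction $1/2$ is sharp. Three blocks can fail completely, and in the worst case no number of blocks improves on the exponent of exhaustive search.
- For random mixing matrices of a given density, there is a sharp threshold on the block size that allows a first improvement.
- Over GF($q$) with $q\ge3$, no block size smaller than $d$ works in general.
- For given binary sources, one explicit statistic of their biases determines the required block size up to a constant factor.

## II. Previous Work

ICA over finite fields originates with Yeredor [3], [4], who proved identifiability for non-uniform sources and proposed the exhaustive AMERICA and the pairwise MEXICO algorithms. Gutch et al. [5] extended this theory. The result closest to ours is in [4]: pairwise independence of the outputs implies separation over GF(2) and GF(3), but not in general over larger prime fields. That result says when a solution can be *recognized* from pairs. We study when it can be *reached* by local steps, and both the block sizes and the dividing line between fields turn out to be different. To our knowledge, no block size below $d$ was known to guarantee separation.

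Over the reals, pairwise methods go back to Comon [6]. Delfosse and Loubaton [7] showed that kurtosis-based deflation has no spurious local optima, while Vrins et al. [8] showed that the entropy contrast can have them.

A separate line of work reduces the Hamming weight of a binary matrix by row operations. Local minima of single row additions are reported in circuit synthesis [9] and in the sparsification of parity-check matrices [10]. Basis reduction for codes [11], [12] also optimizes blocks, but these are consecutive and projected, and the objective is different.

Our proofs borrow classical tools: the matroid greedy algorithm [13], Plotkin's averaging argument [14], the counting behind the Gilbert–Varshamov bound [15], and rank estimates for random matrices in the style of [16], [17].

## III. Block-Wise Linear Binary ICA

We denote the entropy by $H$, the binary entropy function by $h$, and the $i$th unit row vector by $e_i$. The number of non-zero entries of a vector $a$ is $|a|$. Throughout, $d\ge3$.

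### A. Problem Formulation

Let $\underline S=(S_1,\dots,S_d)^T$ have independent components over GF($q$), none of them constant or uniform. We observe $\underline X=B\underline S$, where $B$ is invertible. The current output of the algorithm is
$$\underline Y=W\underline X=M\underline S,\qquad M=WB,$$
starting from $M=B$. The objective is $\sum_jH(Y_j)$. We call an invertible $M$ *separating* if each row has a single non-zero entry.

Some model of this kind is needed. If $\underline X$ is uniform over the binary words of even parity, then every non-zero combination of fewer than $d$ components is uniform, and no proper block helps.

GLICA scans the non-zero linear combinations of a block in order of increasing entropy, and keeps each one that is linearly independent of those already kept. Call a set $J$ of rows *stable* if
$$H(a\underline Y)\ \ge\ \max\{H(Y_j):a_j\ne0\}\tag{1}$$
for every $a$ supported in $J$ with $|a|\ge2$. Call it *strictly stable* if all these inequalities are strict.

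**Lemma 1.** *$J$ is stable if and only if $(Y_j)_{j\in J}$ minimizes the sum of entropies among all bases of its span. If $J$ is strictly stable, this minimizer is unique up to order and scaling. GLICA returns a minimizer, however ties are broken.*

*Proof.* This is the standard matroid argument [13]. If $a_j\neq0$ and $H(a\underline Y)<H(Y_j)$, then replacing $Y_j$ by $a\underline Y$ gives a better basis.

Conversely, let $J$ be stable and let $A$ be the coefficient matrix of another basis. A non-zero term of $\det A$ gives a bijection $\pi$ with $A_{i,\pi(i)}\neq0$. By (1), the $i$th new component has entropy at least $H(Y_{\pi(i)})$. In the strict case, equality requires it to be a multiple of $Y_{\pi(i)}$.

Finally, a combination whose entropy is smaller than that of some output of GLICA is scanned before that output. It therefore lies in the span of earlier outputs, and (1) holds for the returned basis. $\square$

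We say that $M$ is *(strictly) $k$-stable* if every set of at most $k$ rows is (strictly) stable. The $k$-stable matrices are thus the local minima for block size $k$. At a strictly $k$-stable matrix, BloGLICA with blocks of size at most $k$ can only reorder and rescale the components. Our object of study is
$$k^*(\underline S)=\min\{k\ge2:\ \text{every $k$-stable matrix is separating}\}.$$

In the rest of this section $q=2$, and we identify vectors with their supports. Define the *weight* of a source and of a vector by
$$w_i=-\ln|1-2P(S_i=1)|\in(0,\infty),\qquad w(v)=\sum_{i\in v}w_i .$$
Biases of independent bits multiply, so
$$H(v\underline S)=h\Big(\tfrac12\big(1-e^{-w(v)}\big)\Big).\tag{2}$$
This is strictly increasing in $w(v)$. Hence $M$ is $k$-stable exactly when every sum of at most $k$ distinct rows weighs at least as much as each of its terms.

### B. Two Blocks Suffice

We first remove the rows in which one source carries more than half of the weight.

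**Lemma 2.** *Let $k\geq2$, and let $M$ be $k$-stable and not separating. Then $M$ has an invertible $n\times n$ submatrix $M'$, $n\ge2$, which is $k$-stable for the sources of its columns and satisfies*
$$w(m)\ge2w_i\quad\text{for every row $m$ of $M'$ and every $i\in m$.}\tag{3}$$

*Proof.* Suppose that $i\in m$ and $w(m)<2w_i$. If another row $m'$ contained $i$, we would have
$$w(m+m')\le w(m)+w(m')-2w_i<w(m'),$$
contradicting stability. So column $i$ has a single one.

Delete row $m$ and column $i$. The other rows keep their supports, and the remaining matrix is invertible and $k$-stable. It is not separating. Otherwise each of its rows would be a singleton $\{l\}$, the preceding argument would give $l\notin m$ for each of them, and $M$ would be separating. We repeat the deletion until (3) holds. $\square$

**Theorem 1.** *Let the sources be binary.*

*(a) If their entropies are distinct, then $k^*(\underline S)\le\lceil d/2\rceil$.*

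*(b) For any entropies and any invertible $B$, consider BloGLICA with $b=2$, uniformly random shuffles and uniformly random tie-breaking. Almost surely, it reaches a separating matrix after finitely many iterations and remains separating.*

*Proof.* (a) Suppose that a non-separating matrix is $k$-stable, with $k\ge2$, and take $M'$ from Lemma 2. Number its sources $1,\dots,n$. Put $e_0=0$, $w_0=0$, and $u_i=e_i(M')^{-1}$ for $0\le i\le n$.

Take two indices with $w_l<w_i$. The rows selected by $u_i+u_l$ sum to $e_i+e_l$, whose weight is less than $2w_i$. One of these rows contains $i$, and by (3) it weighs at least $2w_i$. Stability therefore forces $|u_i+u_l|\ge k+1$.

Thus $u_0,\dots,u_n$ form a binary code of length $n$ and minimum distance at least $k+1$. Following Plotkin [14], we sum all pairwise distances. Each coordinate contributes at most $(n+1)^2/4$, so
$$(k+1)\frac{n(n+1)}2\le n\,\frac{(n+1)^2}4 .$$
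This gives $k\le(n-1)/2<\lceil d/2\rceil$.

(b) Choose distinct positive weights $w'_i$, so close to $w_i$ that $w(u)<w(v)$ implies $w'(u)<w'(v)$. Every sorting by $w'$ is then a valid sorting by $w$.

At a non-separating $M$, part (a) provides a set of at most $\lceil d/2\rceil$ rows that is unstable for $w'$. With probability bounded below by a positive function of $d$, this set falls in a single block and both blocks are sorted consistently with $w'$. By Lemma 1, the objective of the perturbed sources then strictly decreases.

There are finitely many matrices. So, from any state, a separating matrix is reached within a bounded number of iterations with probability bounded away from zero. Separating matrices are strictly $d$-stable, so the algorithm never leaves them. $\square$

### C. Sources of Equal Entropy

Theorem 1(b) allows moves that leave the objective unchanged. An implementation that accepts only strict improvements needs larger blocks.

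**Theorem 2.** *All binary sources satisfy $k^*(\underline S)\le\lfloor(2d+1)/3\rfloor$. Equality holds if they all have the same entropy.*

*Proof.* Suppose that a non-separating matrix is $k$-stable, with $k\ge2$, and take $M'$ from Lemma 2. Being invertible, $M'$ has a row $m_j$ of odd size. By (3), this size is at least three.

Partition $m_j$ into non-empty sets $v_1,v_2,v_3$. The three vectors $v_l(M')^{-1}$ sum to $e_j$, so each coordinate other than $j$ belongs to at most two of them. Hence, for some $l$, the vector $v_l(M')^{-1}$ has at most $\lfloor2(n-1)/3\rfloor$ ones outside $j$. Set its $j$th coordinate to one and call the result $a$. Then $aM'$ is either $v_l$ or $m_j+v_l$, and both are lighter than $m_j$. Therefore $k<|a|\le\lfloor(2d+1)/3\rfloor$.

For equality, we may assume $d\ge4$ and scale the weights to one. Arrange the sources as the vertices of a tree made of three paths with a common endpoint, whose lengths are as equal as possible. Any two of the paths have together at least $k=\lfloor2(d-1)/3\rfloor$ edges. Let the rows of $M$ be the $d-1$ edges and the set $L$ of the three leaves. The edges span the vectors of even size, so $M$ is invertible.

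A non-empty sum of edges has weight at least two, and so satisfies (1). A sum that includes $L$ has odd weight, and violates (1) only if it is a singleton $\{x\}$. Choose one of the three paths that contains $x$. Cancelling the other two leaves requires every edge of the other two paths, so the sum has at least $k+1$ terms. Thus $M$ is $k$-stable, and $k^*\ge k+1=\lfloor(2d+1)/3\rfloor$. $\square$

### D. Lower Bound on the Block Size

We now show that the fraction $1/2$ cannot be improved under any tie-breaking rule. A *$\delta$-random mixture* is a matrix $B$ with i.i.d. Bernoulli($\delta$) entries, conditioned on being invertible.

**Theorem 3.** *Let $R=w_{\max}/w_{\min}$, and suppose that*
$$k=\big\lfloor d/2-100\sqrt{Rd}\,\ln d\big\rfloor\ge2 .$$
*Let $\delta=240\,w_{\max}\ln d/\sum_iw_i$. With probability $1-O(d^{-2})$, a $\delta$-random mixture $B$ has the following properties.*

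*(a) It is strictly $k$-stable and not separating.*

*(b) For every $b$, BloGLICA with uniformly random splits changes the set of components within its first $T$ entropy evaluations with probability at most $T\,2^{-d+O(R\ln^2d)}$.*

*The implied constants are absolute.*

The proof is given in the Appendix. Together with Theorem 1, it shows that sources with distinct entropies and $R=o(d/\ln^2d)$ satisfy
$$k^*(\underline S)=\big(\tfrac12+o(1)\big)d .$$
On these mixtures, for large $d$, BloGLICA with $b\ge3$ never moves. With $b=2$ it eventually succeeds, but its first move already takes $2^{d-o(d)}$ evaluations. GLICA solves the whole problem with $2^d-1$.

Denser mixtures are also local minima, up to a block size that we can locate asymptotically.

**Theorem 4.** *Let the sources have equal entropies, and fix $\delta,\beta\in(0,\frac12)$. With probability tending to one as $d\to\infty$, a $\delta$-random mixture is*

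- *strictly $\lfloor\beta d\rfloor$-stable if $h(\delta)+h(\beta)<1$;*
- *not $\lfloor\beta d\rfloor$-stable if $h(\delta)+h(\beta)>1$.*

In particular, at every fixed density below $1/2$, blocks of linear size are needed for even one improvement. The proof is in the Appendix.

## IV. Block-Wise ICA over Larger Fields

Plotkin's constant over GF($q$) is $1-1/q$, which suggests that blocks of size $(1-1/q)d$ should suffice. They do not.

**Theorem 5.** *For every prime power $q\ge3$ and every $d\ge3$, there is an invertible matrix $M$, with two non-zero entries in each row, that is strictly $(d-1)$-stable for a non-empty open set of source distributions. The sources can be chosen so that*
$$\frac{\sum_j\big(\log q-H(Y_j)\big)}{\sum_i\big(\log q-H(S_i)\big)}$$
*is arbitrarily small.*

This means that a block which omits a single component may find no improvement, even though the output captures almost none of the available redundancy.

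The matrix is a weighted cycle. Let $\Pi$ be the path $1,3,5,\dots,6,4,2$. Its edges are $\{i,i+2\}$ for $1\le i\le d-2$, together with $\{d-1,d\}$. For a suitable $\lambda\notin\{0,1\}$, the rows of $M$ are
$$e_i-e_j\quad(\{i,j\}\in\Pi,\ i<j),\qquad\text{and}\qquad e_1-\lambda e_2 .\tag{4}$$
The first $d-1$ rows span the vectors with coordinate sum zero, and the last row has sum $1-\lambda\ne0$. Hence $M$ is invertible. No such $\lambda$ exists in GF(2), where the rows of a cycle are always dependent.

Isolating a source requires all $d$ rows of (4). The remaining task is to choose sources for which every shortcut along the cycle has strictly larger entropy than each row it uses. This is done in the Appendix.

## V. Applications

The source coding scheme of [2] applies BloGLICA to a binary mixture and then encodes each output separately. Apart from the description of the code, its rate is $\sum_jH(Y_j)$.

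Consider i.i.d. Bernoulli($p$) sources, with fixed $0<p<\frac12$, and a $0.01$-random mixture. Since $h(0.01)+h(1/3)<1$, Theorem 4 shows that, with probability tending to one, BloGLICA with any $b\ge3$ only permutes its input. Every row contains $\Omega(d)$ sources, so by (2) the rate is $d-o(1)$ bits, however many iterations are allowed. With $b=2$ and random tie-breaking, Theorem 1 shows that the rate eventually reaches the optimal value $d\,h(p)$.

In practice the entropies are estimated from samples. For fixed $d$, the empirical entropies almost surely satisfy every strict inequality among the true ones, once the sample is large enough. From then on, an empirically $k$-stable matrix is $k$-stable, and a strictly $k$-stable matrix is also strictly $k$-stable empirically. The guarantee of Theorem 1(a) and the strict local minima of Theorems 3–5 therefore persist under sampling.

## VI. On the Block Size Required by Given Sources

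Theorem 3 concerns binary sources whose weights are not too far apart. We now treat arbitrary binary sources. Define
$$\kappa=\max\{n:\ \text{some $n$ of the weights $w_i$ lie within a factor $n$ of one another}\}.$$

**Theorem 6.** *All binary sources satisfy*
$$\frac\kappa4-100\,\kappa^{3/4}\ln\kappa\ \le\ k^*(\underline S)\ \le\ \max\{\kappa,2\}.$$

Thus $k^*=\Theta(\kappa)$, with no further dependence on $d$. For example, if $w_i=2^{-i}$, then pairs suffice in every dimension. If $w_i=(1+\eta)^{-i}$ with small $\eta$ and large enough $d$, the required block size is of order $\eta^{-1}\ln(1/\eta)$.

*Proof.* For the upper bound, suppose that a non-separating matrix is $\max\{\kappa,2\}$-stable. Take $M'$ from Lemma 2, and order its weights as $w_1\ge\dots\ge w_n$. The definition of $\kappa$ gives $w_{i+\kappa}<w_i/(\kappa+1)$. Therefore
$$\sum_{i>\kappa}w_i<\kappa w_1\sum_{j\ge1}(\kappa+1)^{-j}=w_1 .$$
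Let $s=\min\{\kappa,n\}$. The first $s$ columns of $M'$ are independent, so they form an invertible matrix on some $s$ rows. Some sum of these rows equals $(1,0,\dots,0)$ on the first $s$ columns, and hence weighs less than $2w_1$. One of its terms contains source 1, and weighs at least $2w_1$ by (3). This contradicts stability.

For the lower bound, take $\kappa$ weights within a factor $\kappa$ of one another. Split them at a median element, which we include in both parts. Each part has at least $\kappa/2$ elements, and in one of them the ratio of the extreme weights is at most $\sqrt\kappa$.

Apply Theorem 3 to this part. Its value of $k$ satisfies $k+1\ge\kappa/4-100\kappa^{3/4}\ln\kappa$. If $k<2$, there is nothing to prove. Otherwise we obtain a non-separating $k$-stable matrix, which we extend by the identity on the other sources. Weights add over the two diagonal blocks, so the extension is $k$-stable, and $k^*\ge k+1$. $\square$

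## VII. Conclusion

We have determined how much of a mixture block-wise ICA must examine at once. For binary sources with distinct and comparable weights, the answer is asymptotically one half of the components. Ties raise it to two thirds, unless they are broken at random. Over any larger field, the whole vector may be needed.

Two questions remain open. For bounded $R$, Theorems 1 and 3 differ by $O(\sqrt d\log d)$, and we do not know the true second-order term. Also, Theorem 4 decides whether the algorithm can make a first move, but not where it stops afterwards. In particular, we do not know whether three blocks fail on a uniformly random invertible mixture.

## Appendix

We begin with two standard facts; the second is due to Odlyzko [16].

**Lemma 3.** *Let $B$ have i.i.d. Bernoulli($\delta$) entries, with $\delta<\frac12$.*

*(i) If $|a|=t$, the entries of $aB$ are i.i.d. Bernoulli($\delta_t$), where $\delta_t=\frac12\big(1-(1-2\delta)^t\big)$. In particular, $P(aB=v)\le(1-\delta_t)^d$ for every $v$.*

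*(ii) A row of $B$ lies in a given subspace of codimension $c$ with probability at most $(1-\delta)^c$.*

*Proof.* Part (i) holds because biases multiply. For (ii), on such a subspace some $c$ coordinates are determined by the others. $\square$

**Proof of Theorem 3.** Scale the weights so that $w_{\max}=1$; this preserves all comparisons. Put $\Lambda=\delta\sum_iw_i=240\ln d$. The assumption $k\ge2$ implies
$$R\ln^2d\le \frac d{40000},\qquad d\ge40000,\qquad \frac{240\ln d}{d}\le\delta\le\frac1{1000}.$$
Call a vector *light* if its weight is at most $3\Lambda/2$. A light vector has at most $360R\ln d$ ones, so the number of light vectors satisfies
$$V\le(d+1)^{360R\ln d}\le e^{400R\ln^2d}\le e^{d/100}.$$

Let $E$ be the event that every row has weight in $(\Lambda/2,3\Lambda/2)$, and that $aB$ is not light for any $a$ with $2\le|a|\le k$. On $E$, an invertible $B$ satisfies (a). We first bound $P(E^c)$ without conditioning on invertibility.

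We use the Chernoff bounds for a sum of independent $[0,1]$-valued variables with mean $\mu$. For $0<\epsilon\le1$, a relative deviation of $\epsilon$ has probability at most $e^{-\epsilon^2\mu/3}$ upwards and $e^{-\epsilon^2\mu/2}$ downwards. The condition on the rows thus fails with probability at most $2de^{-\Lambda/12}=2d^{-19}$. For the combinations, we distinguish three ranges of $t=|a|$.

*1) $2\le t\le1/(10\delta)$.* Here $\delta_t\ge\delta t-\delta^2t^2\ge0.9\,\delta t$, so $w(aB)$ has mean $\mu\ge0.9\,t\Lambda$. As $3\Lambda/2\le5\mu/6$, the vector $aB$ is light with probability at most $e^{-\mu/72}\le d^{-3t}$. The sum over all such $a$ is $O(d^{-4})$.

*2) $1/(10\delta)<t\le d/100$.* Here $\delta_t\ge(1-e^{-0.2})/2>0.09$, and there are at most $2^{h(0.01)d}\le2^{0.081d}$ vectors $a$. By Lemma 3, the total probability is at most
$$2^{0.081d}\,V\,(0.91)^d\le2^{-0.04d}.$$

*3) $t>d/100$.* Here $(1-2\delta)^t\le d^{-4.8}$, so
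$$P(aB=v)\le1.1\cdot2^{-d}\quad\text{for every }v.\tag{5}$$
By Hoeffding's inequality, at most $2^de^{-2(d/2-k)^2/d}\le 2^de^{-20000R\ln^2d}$ vectors have $|a|\le k$. Their total contribution is at most $1.1\,Ve^{-20000R\ln^2d}$.

Altogether, $P(E^c)=O(d^{-4})$.

Next we bound the probability of invertibility. The zero vector is light, so the bound on the rows and the first two ranges show that a dependency with $|a|\le d/100$ has probability $O(d^{-4})$. By (5), a longer dependency among the first $d-2$ rows has probability at most $1.1/4$. These rows are therefore independent with probability at least $1/2$. By Lemma 3(ii), each of the last two rows avoids the span of its predecessors with conditional probability at least $\delta$. Hence $B$ is invertible with probability at least $\delta^2/2\ge d^{-2}$, and
$$P(E^c\mid B\text{ invertible})=O(d^{-2}).$$

For (b), fix an invertible $B\in E$. By Lemma 1, the first change requires a block that contains the support of some $a$ with $|a|\ge2$ and $aB$ light. There are at most $V$ such vectors $a$, and each has $|a|>k$. A uniformly random block of size $s$ contains a given such support with probability at most
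$$\binom sk\Big/\binom dk\le(2^s-1)\Big/\binom dk .$$
The block costs $2^s-1$ evaluations. A union bound over the blocks completed within $T$ evaluations gives probability at most $TV/\binom dk$. Finally, since $h(\frac12-x)\ge1-4x^2$,
$$\binom dk\ge\frac{2^{dh(k/d)}}{d+1}\ge2^{d-O(R\ln^2d)} .\qquad\square$$

**Proof of Theorem 4.** By Lemma 3(ii), the unconditioned matrix is invertible with probability at least $\prod_{c\ge1}(1-(1-\delta)^c)>0$. We may therefore ignore the conditioning. Scale the weights to one. For any fixed $\epsilon>0$, with probability tending to one, all rows have size strictly between $(\delta-\epsilon)d$ and $(\delta+\epsilon)d$.

Suppose that $h(\delta)+h(\beta)<1$. Choose $\epsilon$ with $\delta+2\epsilon<\delta_2$ and $h(\delta+\epsilon)+h(\beta)<1$. For $|a|\ge2$, Hoeffding's inequality gives
$$P\big(|aB|\le(\delta+\epsilon)d\big)\le e^{-2\epsilon^2d}.$$
This handles the $2^{o(d)}$ vectors with $|a|\le\sqrt d$. For $|a|>\sqrt d$, each value of $aB$ has probability $(1+o(1))2^{-d}$, uniformly. The union bound over $\sqrt d<|a|\le\beta d$ is then at most
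$$(1+o(1))\,2^{d(h(\beta)+h(\delta+\epsilon)-1)}\to0 .$$
Thus every sum of between $2$ and $\beta d$ rows is heavier than every row.

Suppose now that $h(\delta)+h(\beta)>1$, and choose $\epsilon<\delta$ with $h(\delta-\epsilon)+h(\beta)>1$. Greedily select $2^{dh(\beta)-o(d)}$ vectors of size $\lfloor\beta d\rfloor$ whose mutual distances exceed $\sqrt d$. For two of them, $a$ and $a'$, the coordinate pairs $((aB)_i,(a'B)_i)$ are independent over $i$. Each pair takes each of its four values with probability $\frac14+O\big((1-2\delta)^{\sqrt d}\big)$, because $a$, $a'$ and $a+a'$ all have size above $\sqrt d$. So $(aB,a'B)$ takes each value with probability $(1+o(1))4^{-d}$.

Let $Z$ count the selected vectors with $|aB|\le(\delta-\epsilon)d$. Then $\mathbb EZ\to\infty$ and $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z>0$ with probability tending to one, and any counted vector violates (1). $\square$

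**Proof of Theorem 5.** We use the matrix (4) and proceed in four steps.

*Step 1: sufficient conditions.* We claim that $M$ is strictly $(d-1)$-stable if the following hold.

- **(A)** If $i<j$ and $\{i,j\}\notin\Pi$, then $H(S_i-S_j)>H(S_l-S_m)$ for every $\{l,m\}\in\Pi$ with $l,m\ge i$.
- **(B)** If $i\ne j$ and $\{i,j\}\ne\{1,2\}$, then $H(S_i-\lambda S_j)$ exceeds the entropy of every output.
- **(C)** Every combination of three or more sources has larger entropy than every output.

Let $2\le|a|\le d-1$. The support of $a$ is a proper subset of the edges of the cycle $\Pi\cup\{\{1,2\}\}$, so it is a union of vertex-disjoint paths. The vector $aM$ is non-zero at each endpoint of each path. If $|aM|\ge3$, we apply (C). Otherwise there is a single path, with at least two edges, and $aM$ is supported on its endpoints.

If this path avoids the edge $\{1,2\}$, then $aM$ has coordinate sum zero. It is thus a multiple of $e_i-e_j$, with $i<j$ and $\{i,j\}\notin\Pi$. The labels along $\Pi$ first increase and then decrease, so all vertices of the path are at least $i$, and (A) applies.

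If the path contains the edge $\{1,2\}$, the rows on either side of that edge contribute a vector with coordinate sum zero. Then $aM$ is a multiple of $e_i-\lambda e_j$ with $\{i,j\}\neq\{1,2\}$, and (B) applies.

*Step 2: a quadratic model.* Put $\theta_i=i+1$ and $\tau_i=\theta_i^2-4\theta_i$. For a constant $\gamma\ge0$, define
$$f(i,j)=\tau_i+\tau_j-2\theta_i\theta_j,\qquad g(i,j)=\tau_i+\tau_j+\gamma\theta_i\theta_j .$$
We check (A) and (B) with $f(i,j)$ in place of $H(S_i-S_j)$ and $g(i,j)$ in place of $H(S_i-\lambda S_j)$. For $i<j$,
$$f(i,j)=(j-i-2)^2-8\theta_i-4 .$$
A pair $i<j$ outside $\Pi$ has $i\le d-2$ and $f(i,j)\ge-8\theta_i-3$. An edge $\{l,l+2\}$ with $l\ge i$ has value at most $-8\theta_i-4$, and the edge $\{d-1,d\}$ has value at most $-8\theta_i-11$. This gives (A).

The function $g$ is symmetric and strictly increasing in each index, since $\theta_i\ge2$. Hence, for $\{i,j\}\ne\{1,2\}$,
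$$g(i,j)>g(1,2)>f(1,2).$$
By (A), $f(1,2)$ exceeds the value of every edge of $\Pi$. This gives (B).

It remains to realize this model with nearly uniform sources. Fix a non-trivial additive character $\chi$. We specify $S_i$ by its Fourier coefficients $z_i(u)=\mathbb E\chi(uS_i)$, $u\ne0$. Any sufficiently small coefficients with $z_i(-u)=\overline{z_i(u)}$ define a distribution of full support.

The combination $U=\sum_i v_iS_i$ has coefficients $Z(u)=\prod_iz_i(v_iu)$, where $z_i(0)=1$. Its distribution is $P(U=x)=(1+y(x))/q$, with $y(x)=\sum_{u\ne0}Z(u)\overline{\chi(ux)}$. Its negentropy $N(U)=\ln q-H(U)$, in nats, is
$$N(U)=\frac1q\sum_x\Big(\frac{y(x)^2}2-\frac{y(x)^3}6+O\big(y(x)^4\big)\Big).\tag{6}$$

Below, all $|z_i(u)|$ with $u\neq0$ are of order $r$, where $r\to0$. By (6) and Parseval's identity, a combination of exactly $s$ sources has negentropy $\Theta(r^{2s})$. This proves (C) for small $r$, and shows that the ratio in the theorem is $O(r^2)$.

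*Step 3: the case $q\ge4$.* The non-zero field elements form at least two classes under $u\sim-u$. So there is a real function $\alpha$ on them with $\alpha(-u)=\alpha(u)$, mean zero and mean square one.

For $c\neq0$, let $\rho(c)$ be the mean of $\alpha(u)\alpha(cu)$ over $u\neq0$. Then $\rho(1)=1$ and $\sum_{c\neq0}\rho(c)=0$. We may therefore choose $\lambda\notin\{0,1\}$ with $\rho(\lambda)<0$. For small $\epsilon>0$, set
$$z_i(u)=r\big(1+\sqrt2\,\epsilon\,\theta_i\alpha(u)-\epsilon^2\tau_i\big)^{1/2}.$$
The quadratic term of (6) is $\frac12\sum_{u\neq0}|Z(u)|^2$, so
$$N(S_i-cS_j)=\frac{q-1}2\,r^4\Big[1-\epsilon^2\big(\tau_i+\tau_j-2\rho(c)\theta_i\theta_j\big)+O(\epsilon^4)\Big]+O(r^6).$$
The coefficient of $-\epsilon^2$ is $f(i,j)$ for $c=1$. For $c=\lambda$ it is $g(i,j)$, with $\gamma=-2\rho(\lambda)>0$. Taking first $\epsilon$ and then $r$ small enough, Step 2 yields (A) and (B).

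*Step 4: the case $q=3$.* Here $\lambda=-1$. The quadratic term cannot distinguish a sum from a difference, so we use the cubic term. With $Z=Z(1)$, equation (6) reads
$$N=|Z|^2-\tfrac13\operatorname{Re}Z^3+O(|Z|^4).$$

Let $s_i\in\{0,1\}$ alternate along $\Pi$. Choose $\phi_0\in\{0,\pi/2\}$ so that $2\phi_0+\pi(s_1+s_2)$ is an odd multiple of $\pi$. Set $\phi_i=\phi_0+\pi s_i+\epsilon\theta_i$, and define $z_i(1)$ by
$$|z_i(1)|^2=r^2\big(1+\tfrac23r^2\epsilon^2\theta_i\big),\qquad\arg z_i(1)=\phi_i/3 .$$
Then
$$N(S_i\mp S_j)=r^4+\frac{r^6}3\Big[2\epsilon^2(\theta_i+\theta_j)-\cos(\phi_i\mp\phi_j)\Big]+O(r^8).$$

The angle $\phi_i\mp\phi_j$ equals $\epsilon(\theta_i\mp\theta_j)$ plus an integer multiple of $\pi$. There are two cases.

- If the multiple is odd, the bracket is $1-\frac{\epsilon^2}2f(i,j)+O(\epsilon^4)$ for the difference. For the sum it is $1-\frac{\epsilon^2}2g(i,j)+O(\epsilon^4)$, with $\gamma=2$.
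- If the multiple is even, the bracket is $-1+O(\epsilon^2)$.

By construction, every row of (4) has an odd multiple. Take first $\epsilon$ and then $r$ small enough. A pair with an even multiple then has larger entropy than every output, and pairs with an odd multiple are covered by Step 2. Thus (A) and (B) hold.

Finally, (A)–(C) are finitely many strict inequalities between continuous functions of the source distributions. They therefore hold on an open set. $\square$
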